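# ReLU Regression on Manifold Structured Data: Stable Extrapolation to the Convex Hull

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the values of a ReLU network on a data manifold imply about its values elsewhere. The network has one hidden layer of width $m$, and nothing is assumed about its weights or its training. Suppose that an analytic manifold meets every affine subspace of codimension two in codimension at least two. We prove that the network is then determined on the whole convex hull of the manifold, and that errors inside the hull are amplified only polynomially in $m$. The condition holds for every closed analytic hypersurface of dimension at least two, and generically in higher codimension. It fails for curves. For spheres in $\mathbb R^d$ with $d\ge4$, the worst amplification lies between orders $m^2$ and $m^2\log m$, and the upper bound does not depend on $d$. Input noise removes the geometric condition and gives the same optimal exponent.

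## 1. Introduction

Under the manifold hypothesis, the inputs of a learning problem lie on an $n$-dimensional submanifold $\mathcal M$ of $\mathbb R^d$ [9]. Approximation theory explains how networks exploit this structure on $\mathcal M$ itself [4]. A trained model, however, is a function on all of $\mathbb R^d$, and it is often evaluated off the manifold.

Liu, He and Tsai [13] studied this problem for affine models. They showed that flat directions destroy uniqueness, that a small curvature $\kappa$ can produce a normal slope of order $1/\kappa$, and that noise mitigates both effects. They named ReLU networks as a next case to understand.

We consider the class $\mathcal N_m$ of networks

$$f(x)=A_0(x)+\sum_{j=1}^m a_j\,\ell_j(x)_+,\qquad t_+=\max(t,0),$$

where $A_0$ and the $\ell_j$ are affine and $a_j\in\mathbb R$. The sets $\{\ell_j=0\}$ are the *hyperplanes of $f$*. If the target and the fitted model lie in $\mathcal N_m$, their difference lies in $\mathcal N_{2m}$. So the basic question is how large a network can be off $\mathcal M$ when it is small on $\mathcal M$.

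There are two reasons to expect a negative answer. Wide networks approximate every continuous function, including those that vanish on $\mathcal M$. Also, nearly equal neurons can carry huge weights of opposite signs, and such cancellations can occur on many scales at once. Nevertheless, we obtain positive answers to the following three questions.

1. **When is the network unique?** For analytic $\mathcal M$, it is determined on the convex hull $\operatorname{conv}\mathcal M$ provided that
$$\dim(\mathcal M\cap L)\le n-2\quad\text{for every affine subspace $L$ of codimension }2.\tag{C}$$
Affine models need only the corresponding condition for hyperplanes.

2. **How stable is it?** Let $P$ be the input distribution on $\mathcal M$, and let $Q$ have a bounded density with compact support in the interior of the hull. Under (C),
$$Q(|f|>m^C\varepsilon)\le m^C\,P(|f|>\varepsilon)\qquad(f\in\mathcal N_m,\ \varepsilon>0).$$
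This holds although $P$ and $Q$ are mutually singular when $n<d$. For spheres in dimension $d\ge4$ we prove a maximum principle with an absolute constant, sharp up to the logarithm:
$$\max_{|x|\le1}|f|\le C\,m^2\log m\ \max_{|x|=1}|f|.$$

3. **What does noise change?** With input noise of size $\sigma$, condition (C) is unnecessary, and the amplification is at most $\sigma^{-C}m^2\log m$.

To our knowledge, no polynomial bound of this kind was known without restrictions on the size or separation of the neurons.

### Other related work

**Networks off the data manifold.** He, Tsai and Ward [11] and Melamed, Yehudai and Vardi [15] analyze trained networks in directions normal to a linear data subspace. Xu et al. [19] describe extrapolation in the kernel regime. These results concern particular training procedures, while ours hold for every network of a given width.

**Transfer between distributions.** Nonparametric rates under covariate shift are governed by the training mass near the test points [20]. Dong and Ma [7] obtain extrapolation for additive models. The closest inequality to ours is that of Kalavasis, Zadik and Zampetakis [12] for low-degree polynomials and full-dimensional distributions. It has no analogue on the sphere, where $1-|x|^2$ vanishes.

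**Identifiability and inverse stability.** The parametrizations of a given shallow network on $\mathbb R^d$ are described in [17]. Parameters do not in general depend stably on the function [3, 16]. Stability on Euclidean domains under coefficient constraints is studied in [14]. We borrow two ideas from learning theory: restricting a network to random lines and grouping nearby neurons [6], and grouping them on several scales [5]. Our groups come from an embedding theorem of Abraham, Bartal and Neiman [1].

## 2. Shallow ReLU networks on embedded manifolds

Let $\mathbb B$ be the closed unit ball, and let $m\ge2$. We give affine functions $A(x)=w\cdot x+b$ the Euclidean norm $|A|=(|w|^2+b^2)^{1/2}$, so that $|A(x)|\le2|A|$ on $\mathbb B$.

Since $(-t)_+=t_+-t$, reversing the sign of a neuron changes only $A_0$. We may also rescale neurons and merge proportional ones. We therefore assume that the $\ell_j$ are nonconstant and pairwise nonproportional.

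The individual weights $a_j$ cannot be bounded in terms of $f$. We will instead bound sums over clusters of neurons.

**Lemma 2.1 (Clustering).** *Let $\rho$ be a metric on at most $m$ indices, and let $\Delta_0,\alpha\in(0,1]$. There is a family of subsets, called clusters, any two of which are nested or disjoint. They have scales $\Delta_S\in\{2^{-k}\Delta_0:k\ge0\}$ with the following properties.*

1. *Every singleton is a cluster. The maximal clusters, called roots, have scale $\Delta_0$.*
2. *We have $\operatorname{diam}S\le\Delta_S$. If $S$ is not a root, its parent $S^+$ satisfies $\operatorname{diam}S^+\le2\Delta_S\le\Delta_{S^+}$.*
3. *The numbers $E_S=1+\sum_{j\in S,\,i\notin S}(\Delta_S/\rho_{ij})^\alpha$ satisfy $\sum_SE_S\le C_\alpha m^2$.*

*Proof.* By [1], every finite metric embeds in an ultrametric with constant average distortion. That is, there is an ultrametric $\rho'\ge\rho$ with $\sum_{i\ne j}\rho'_{ij}/\rho_{ij}\le Cm^2$, where $C$ is absolute.

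Take as clusters the closed $\rho'$-balls of radii $2^{-k}\Delta_0$, and let $\Delta_S$ be the largest such radius that produces $S$. The first two properties follow, and there are at most $2m$ clusters. The clusters that contain $j$ but not $i$ have distinct scales, all smaller than $\rho'_{ij}$. Hence the pair $(i,j)$ contributes at most $C_\alpha(\rho'_{ij}/\rho_{ij})^\alpha\le C_\alpha\rho'_{ij}/\rho_{ij}$. ∎

For each cluster choose a representative $\ell_S\in\{\ell_j:j\in S\}$, and write

$$A_S=\sum_{j\in S}a_j\ell_j=\lambda_S\ell_S+B_S,\qquad B_S\perp\ell_S,\qquad \Gamma_S=\Delta_S|\lambda_S|+|B_S|.$$

Thus $A_S$ is the change in the affine piece of $f$ when the whole cluster is crossed. The number $\Gamma_S$ measures this change on a slab of width $\Delta_S$. For a root $R$, put $f_R=\sum_{j\in R}a_j(\ell_j)_+$.

**Lemma 2.2 (Reconstruction).** *Suppose that $|\ell_j|\le2$ and $|\ell_i-\ell_j|\le C_0\rho_{ij}$ for $i,j\in R$. Let $0\le\Delta_*\le\Delta_0$. If $y\in\mathbb B$ and $|\ell_j(y)|\ge4C_0\Delta_*$ for all $j\in R$, then*

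$$|f_R(y)|\le\frac{C}{\Delta_0}\sum_{S\subset R,\ \Delta_S\ge\Delta_*}\Gamma_S,$$

*where $C$ depends only on $C_0$.*

*Proof.* Call $S$ pure if the values $\ell_j(y)$, $j\in S$, are all positive or all nonpositive. The maximal pure clusters partition $R$, and each contributes $A_S(y)$ or $0$ to $f_R(y)$.

If $R$ is pure, use $|A_R(y)|\le4\Gamma_R/\Delta_0$. Otherwise every maximal pure cluster $S$ has an impure parent, so $|\ell_S(y)|\le4C_0\Delta_S$. This gives both $\Delta_S\ge\Delta_*$ and $|A_S(y)|\le C\Gamma_S$. ∎

**Lemma 2.3.** *Let $V_k\ge0$ be at most $m^2$ random variables with $\Pr(V_k>v)\le K/v$ for all $v>0$. Let $c_k\ge0$ and $0<q<1$. With probability at least $1-q$,*

$$\sum_kc_kV_k\le CKq^{-2}\log m\sum_kc_k.$$

*Proof.* With probability at least $1-q/2$, no $V_k$ exceeds $T=2Km^2/q$. Also $\mathbb E\min(V_k,T)\le K(1+\log(T/K))$. Apply Markov's inequality to the truncated sum. ∎

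We will estimate $\Gamma_S$ along random arcs in the data. Sections 2.3 and 3 use the following properties of such arcs.

**Assumptions 2.1.** Let $P$ be a probability measure on $\mathbb B$. There are a random $C^1$ arc $\gamma:[0,1]\to\mathbb B$ and constants $K\ge2$, $\nu\ge1$, $\alpha\in(0,1]$ such that:

- **A.1** The laws of $\gamma(0)$, $\gamma(1)$ and $\gamma(U)$ are at most $KP$, where $U$ is uniform on $[0,1]$ and independent of $\gamma$.
- **A.2** For every affine $\ell$,
$$\Pr\{\ell(\gamma(0))\,\ell(\gamma(1))<0\}\ge K^{-1}\min\{P(\ell>0),P(\ell<0)\}.$$
- **A.3** For all orthonormal affine functions $\ell,A$ and all $u>0$,
$$P(|\ell|\le u)\le Ku^\alpha,\qquad \Pr\Big\{\min_s\big(|\ell(\gamma(s))|+|A(\gamma(s))|\big)\le u\Big\}\le Ku^\alpha.$$
- **A.4** For every affine $A$, the function $h=A\circ\gamma$ vanishes identically or has at most $K$ zeros. For every interval $I\subset[0,1]$ and every $E\subset I$ of positive measure,
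$$\sup_I|h|+|I|\sup_I|h'|\le K\,(|I|/|E|)^\nu\sup_E|h|.$$

### 2.1 Curves in $\mathbb R^2$ and other obstructions

Consider the model curve $y=\kappa x^2$, $|x|\le r$, of [13]. Linear regression on it is well posed for $\kappa>0$. For ReLU networks, use the identity

$$(\ell+\ell')_++(\ell-\ell')_+-2\ell_+=(|\ell'|-|\ell|)_+.\tag{1}$$

With $\ell=x$ and $\ell'=y/(\kappa r)$, this network vanishes on the curve but not on its convex hull.

Closing the curve does not help. On the unit disc, the network

$$1-|x|-|y|+\sum_{\pm,\pm}(\pm x\pm y-1)_+$$

equals $(1-|x|-|y|)_+$, so it vanishes on the circle. The first example is an instance of a general obstruction.

**Proposition 2.4 (Ill-posedness).** *Suppose that an $(n-1)$-dimensional submanifold of $\mathcal M$ lies in an affine subspace $L$ of codimension two. Let $x$ be a point of this submanifold, interior to $\mathcal M$, at which $T_x\mathcal M$ is not contained in the direction space of $L$. Then some $f\in\mathcal N_3$ vanishes on a neighborhood $U$ of $x$ in $\mathcal M$. If $U$ affinely spans $\mathbb R^d$, then $f\not\equiv0$ on $\operatorname{conv}U$.*

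*Proof.* Write $L=\{\ell=\ell'=0\}$, where $\ell|_{\mathcal M}$ has nonzero differential at $x$. Near $x$ the submanifold is the zero set of $\ell|_{\mathcal M}$. After rescaling $\ell'$, we therefore have $|\ell'|\le|\ell|$ on a neighborhood $U$. The network (1) vanishes on $U$ and is positive on $\{\ell=0\}\setminus L$. Since $\ell$ takes both signs on $U$, this set meets the interior of $\operatorname{conv}U$. ∎

For hypersurfaces the condition on $T_x\mathcal M$ holds automatically. Even when uniqueness holds, a quadratic loss in the width is unavoidable.

**Proposition 2.5.** *Let $Z\subset\mathbb R^d$ be compact and $y\notin Z$. For all large $m$ there is $f\in\mathcal N_m$ with $f(y)\ge1/2$ and $\max_Z|f|\le C(Z,y)\,m^{-2}$.*

*Proof.* Take a smooth periodic function that vanishes on $Z$ and equals $1$ at $y$. Its Fourier series is a sum of cosine ridge functions with rapidly decreasing amplitudes $c_k$, $k\in\mathbb Z^d$. On a ball containing $Z$ and $y$, interpolate the $k$-th profile linearly with $m_k=\lfloor cm(1+|k|)^{-d-1}\rfloor$ equally spaced interior knots. For small $c$ this uses at most $m$ neurons. The error is at most

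$$C\sum_k|c_k||k|^2(m_k+1)^{-2}\le Cm^{-2}.\qquad∎$$

Three further examples show that the scope of our results cannot be enlarged.

1. **The convex hull is the largest possible region.** For any point outside it, a single neuron vanishes on $\mathcal M$ but not at that point.
2. **One hidden layer is the largest possible depth.** Two hidden layers represent the bump $(r-\|x-y\|_1)_+$.
3. **The kink is essential.** For a nonaffine $C^2$ activation, second differences approximate $1-|x|^2$ arbitrarily well on $\mathbb B$ with $3d$ neurons.

### 2.2 Spheres in $\mathbb R^d$

**Theorem 2.6 (Maximum principle).** *There is an absolute constant $C$ such that, for all $d\ge4$ and all $f\in\mathcal N_m$,*

$$\max_{|x|\le1}|f(x)|\le C\,m^2\log m\ \max_{|x|=1}|f(x)|.$$

*For each fixed $d$, the factor cannot be replaced by $o(m^2)$.*

*Proof.* The last assertion follows from Proposition 2.5. The upper bound is proved in Appendix A. ∎

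The difficulty comes from the effect found in [13]. Along a great circle, the second derivative of $f$ has two parts: the kinks, which we want to measure, and the curvature times an unknown normal slope. On a curve these can cancel, as in Section 2.1. In higher dimension, the normal slope can be measured separately, along the intersection of the sphere with each hyperplane of $f$.

### 2.3 Submanifolds of any codimension

Let

$$\mathcal D_\delta=\{y: P(\ell\ge0)\ge\delta\text{ for every affine $\ell$ with }\ell(y)\ge0\}$$

be the set of points of halfspace depth at least $\delta$. It lies in the convex hull of the support of $P$.

**Theorem 2.7.** *Assume A.1–A.4. Let $0<\delta\le1/4$, and suppose that $\delta\le1/(4m)$ or $P(\mathcal D_\delta)\ge3/4$. There is $C=C(\alpha,\nu)$ such that the following holds with $\Lambda=(Km/\delta)^C$. If $f\in\mathcal N_m$ and $\eta:=P(|f|>\varepsilon)\le1/\Lambda$, then*

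$$|f(y)|\le(K/\delta)^C\,(m^2\log m)^{\nu/\alpha}\,\varepsilon$$

*for every $y\in\mathcal D_\delta$ at distance at least $\Lambda\eta$ from the hyperplanes of $f$.*

*Proof.* **Step 1: Clusters.** Normalize $|\ell_j|=1$ and put $\rho_{ij}=\min_\pm|\ell_i\pm\ell_j|$. Let $q=\delta/(4K)$, define $\Delta_0$ by $2K^2(4\Delta_0)^\alpha=q$, and apply Lemma 2.1. Within each root, choose the signs so that $|\ell_i-\ell_j|=\rho_{ij}$.

Call a root *deep* if one of its hyperplanes has mass at least $\delta$ on each side. By A.3, each of its neurons $\ell$ then has mass at least $\delta/2$ on each side. By A.1–A.3,

$$\Pr\{\ell\circ\gamma\text{ takes values below }-4\Delta_0\text{ and above }4\Delta_0\}\ge2q-q=q.\tag{2}$$

Put $\Delta_*=(Km/\delta)^{C_1}\eta$, with $C_1$ large. We claim that every cluster $S$ in a deep root with $\Delta_S\ge\Delta_*$ satisfies

$$\Gamma_S\le(K/\delta)^C(E_S\log m)^{\nu/\alpha}\varepsilon.\tag{3}$$

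Fix such a cluster, and write $\ell=\ell_S$ and $\Delta=\Delta_S$.

**Step 2: A good arc.** For linearly independent $A,A'$, let $u(A,A')$ be the minimum in A.3 for their Gram–Schmidt orthonormalization. At every zero of $A\circ\gamma$,

$$|A'\circ\gamma|\ge u(A,A')\operatorname{dist}(A',\mathbb RA).\tag{4}$$

Put $u_{ij}=u(\ell_i,\ell_j)$ and

$$W=1+\sum_{j\in S,\,i\notin S}\frac{\Delta}{\rho_{ij}u_{ij}}.$$

Each of the following statements fails with probability at most $q/4$.

- We have $W\le(K/\delta)^C(E_S\log m)^{1/\alpha}$. This follows from subadditivity of $t^\alpha$ and Lemma 2.3, applied to the variables $u_{ij}^{-\alpha}$.
- If $B_S\ne0$, then $u(\ell,B_S)\ge(q/4K)^{1/\alpha}$. This follows from A.3.
- The set $\{s:|f(\gamma(s))|>\varepsilon\}$ has measure at most $4K\eta/q$. This follows from A.1.

Almost surely no $\ell_i\circ\gamma$ vanishes identically. Fix an arc with all these properties for which the event in (2) occurs.

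Choose an interval $I$ on which $|\ell\circ\gamma|\le4\Delta$ and at whose endpoints $\ell\circ\gamma$ equals $-4\Delta$ and $4\Delta$. Applying A.4 on $[0,1]$ gives $|I|\ge4\Delta/K$. For $j\in S$ we have $|\ell_j-\ell|\le2\Delta$ on $\mathbb B$. Hence A.4 also gives

$$\sup_I|(\ell_j\circ\gamma)'|\le6K\Delta/|I|.\tag{5}$$

At each endpoint of $I$, the function $\ell_j\circ\gamma$ has the sign of $\ell\circ\gamma$ and modulus at least $2\Delta$.

**Step 3: Isolating the cluster.** The zeros of all the neurons divide $I$ into intervals, which we call gaps. On a gap $J$ we have $f\circ\gamma=F_J\circ\gamma$, where $F_J$ is $A_0$ plus the sum of the active terms $a_i\ell_i$.

Call a zero of a neuron of $S$ an $S$-zero. Since $W<\infty$, no neuron outside $S$ vanishes at an $S$-zero. The jumps of $F_J$ at the $S$-zeros therefore add up to $\pm A_S$. After cancellation,

$$A_S=\sum_J\pm F_J,\tag{6}$$

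where $J$ runs over the gaps with exactly one endpoint at an $S$-zero.

Let that endpoint be a zero of $\ell_j$. If the other endpoint is an endpoint of $I$, then (5) gives $|I|/|J|\le3K$. Otherwise it is a zero of some $\ell_i$ with $i\notin S$. As $\operatorname{dist}(\ell_j,\mathbb R\ell_i)\ge\rho_{ij}/2$, (4) and (5) give

$$|I|/|J|\le12K\Delta/(\rho_{ij}u_{ij}).$$

Each pair $(i,j)$ occurs for at most $2K$ gaps. Thus the gaps in (6) satisfy $\sum_J|I|/|J|\le24K^2W$.

In particular, each of them has length at least $\Delta/(6K^3W)$. Since $E_S\le C_\alpha m^2$, this is at least $8K\eta/q$ when $C_1$ is large. So $|F_J\circ\gamma|\le\varepsilon$ on at least half of $J$. By A.4 and (6),

$$T:=\sup_I|A_S\circ\gamma|\le K(48K^2W)^\nu\varepsilon.$$

Evaluating at a zero of $\ell\circ\gamma$ and using (4), we get $|B_S|\le(4K/q)^{1/\alpha}T$. Evaluating at an endpoint of $I$, we get $4\Delta|\lambda_S|\le T+2|B_S|$. This proves (3).

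**Step 4: Reconstruction.** If the exponent in $\Lambda$ is large enough, then $\eta\le1/\Lambda$ implies

$$\eta\le\tfrac18,\qquad \Delta_*\le\Delta_0,\qquad mK(4\Delta_*)^\alpha\le\tfrac18.$$

Let $f_{\rm deep}$ be the sum of the $f_R$ over the deep roots, and let $G=\{y\in\mathbb B:\min_j|\ell_j(y)|\ge4\Delta_*\}$. Then $P(G)\ge7/8$. Since $\nu/\alpha\ge1$, Lemmas 2.1 and 2.2 together with (3) give

$$|f_{\rm deep}|\le T_1:=(K/\delta)^C(m^2\log m)^{\nu/\alpha}\varepsilon\quad\text{on }G.$$

Reorient each remaining neuron so that $P(\ell_j\ge0)<\delta$, and let $A$ be the resulting affine part of $f$. These neurons are all inactive on $\mathcal D_\delta$. Under either hypothesis on $\delta$, they are also all inactive on a set of mass at least $3/4$. Wherever they are inactive, $f=A+f_{\rm deep}$.

It follows that $|A(x)|\le\varepsilon+T_1$ on a set of mass at least $1/2$. By A.3, $|A|\le(2K)^{1/\alpha}(\varepsilon+T_1)$. This proves the stated bound on $\mathcal D_\delta\cap G$.

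Finally, a unit affine function satisfies $|\ell(y)|\ge\frac13\min\{1,\operatorname{dist}(y,\{\ell=0\})\}$ on $\mathbb B$. So $G$ contains every point of $\mathbb B$ at distance at least $\Lambda\eta$ from the hyperplanes. ∎

By an *analytic data manifold* we mean either a connected compact real-analytic submanifold without boundary, or an analytic patch. A patch is the image of a closed ball under an analytic embedding of a neighborhood of that ball.

**Theorem 2.8 (Extrapolation to the convex hull).** *Let $\mathcal M$ be an analytic data manifold satisfying (C). Let $P$ be a probability measure on $\mathcal M$ with density bounded below, and let $\Omega$ be a compact subset of the interior of $\operatorname{conv}\mathcal M$. There is $C=C(\mathcal M,P,\Omega)$ with the following property. If $f\in\mathcal N_m$ and $\eta=P(|f|>\varepsilon)\le m^{-C}$, then*

$$|f(y)|\le m^C\varepsilon$$

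*for every $y\in\Omega$ at distance at least $m^C\eta$ from the hyperplanes of $f$.*

*In particular, $\max_\Omega|f|\le m^C\max_{\mathcal M}|f|$. Two shallow networks of any widths that agree on $\mathcal M$ agree on $\operatorname{conv}\mathcal M$.*

*Proof.* Rescale so that $\mathcal M\subset\mathbb B$. No open piece of $\mathcal M$ lies in a hyperplane, since a transversal second hyperplane would then violate (C). Hence hyperplanes meet $\mathcal M$ in sets of volume zero, and $\operatorname{conv}\mathcal M$ is the closure of its interior.

Cover $\mathcal M$ by the relative interiors of $r$ sets $\varphi_k(U_k)$, where the $U_k\subset\mathbb R^n$ are small convex bodies and the $\varphi_k$ are analytic embeddings. Let $P_k$ be the image of the uniform law on $U_k$, and put $P'=r^{-1}\sum_kP_k$. Since $P'\le CP$, it suffices to treat $P'$.

Choose $k$ uniformly, choose $a,b$ independently and uniformly in $U_k$, and set

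$$\gamma(s)=\varphi_k((1-s)a+sb).\tag{7}$$

Then A.1 holds with constant $2^n$.

To check A.2, join $k$ and $l$ when the measure $P_k\wedge P_l$ has mass at least $c$. For small $c>0$ this graph is connected. With $p_k=P_k(\ell>0)$, the probability in A.2 is at least $r^{-1}\sum_k\min(p_k,1-p_k)$. This proves A.2 if all the $p_k$ lie on one side of $1/2$. Otherwise some adjacent pair has $p_k\le1/2\le p_l$, and then $p_k+(1-p_l)\ge c$. So A.2 holds with constant $r/c$.

Properties A.3 and A.4 are verified in Appendix B.

The unit affine functions that are nonnegative somewhere on $\Omega$ form a compact set. On this set $\ell\mapsto P'(\ell>0)$ is positive and lower semicontinuous. Hence $\Omega\subset\mathcal D_{\delta_0}$ for some $\delta_0>0$. Apply Theorem 2.7 with $\delta=\min\{\delta_0,1/(4m)\}$. The last two assertions follow from the case $\eta=0$ and continuity. ∎

**Proposition 2.9.** *Let $n\ge2$. Condition (C) holds for:*

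1. *every compact analytic hypersurface without boundary;*
2. *every analytic hypersurface patch with at least three nonzero principal curvatures at each point;*
3. *all analytic members of a $C^\infty$-open and dense set of embeddings of a given closed $n$-manifold in $\mathbb R^d$.*

*Proof.* If (C) fails, then $\mathcal M\cap L$ contains a smooth $(n-1)$-dimensional piece $Y$. For a hypersurface, $Y$ is open in $L$.

In the first case, $\mathcal M$ would contain a segment. By analytic continuation it would contain a whole line, contradicting compactness. In the second case, the second fundamental form would vanish on a hyperplane of the tangent space, so its rank would be at most two.

For the third case, put $J=\binom{n-1+k}{k}$. In local coordinates, the $k$-jet of $Y$ at a given point depends on at most $J$ parameters, and $L$ depends on $2(d-1)$ parameters. Once both are fixed, the inclusion $Y\subset L$ imposes $2J$ independent affine conditions on the $k$-jet of the embedding. The offending jets therefore lie in a closed semialgebraic set of codimension at least $J-2(d-1)$. Since $n\ge2$, this exceeds $n$ for large $k$. By Thom's jet transversality theorem, an open and dense set of embeddings avoids that set. ∎

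For a connected analytic hypersurface not contained in a hyperplane, Proposition 2.4 and Theorem 2.8 give a complete answer. Condition (C), uniqueness on the hull of every patch, and polynomial stability for every patch are all equivalent.

The $1/\kappa$ law of [13] also reappears. Flatten a patch $(u,h(u))$ satisfying (C) to $(u,\kappa h(u))$. This linear map preserves $\mathcal N_m$ and the constant in the maximum bound, and it multiplies the thickness of the hull by $\kappa$. Normal difference quotients across the flattened region are therefore bounded by $m^C\kappa^{-1}\max_{\mathcal M}|f|$.

### 2.4 Out-of-distribution inference

**Corollary 2.10.** *In the setting of Theorem 2.8, let $Q$ be a probability measure on $\Omega$ whose one-dimensional marginals have uniformly bounded densities. There is $C$ such that, for all $f\in\mathcal N_m$, $\varepsilon>0$ and $1\le p\le\infty$,*

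$$Q(|f|>m^C\varepsilon)\le m^CP(|f|>\varepsilon),\qquad \|f\|_{L^p(Q)}\le m^{2C}\|f\|_{L^p(P)}.$$

*Proof.* If $\eta$ exceeds the threshold in Theorem 2.8, the first inequality is trivial. Otherwise the exceptional set lies in $m$ slabs of half-width $m^C\eta$, and we enlarge $C$. Integration in $\varepsilon$ gives the second inequality. ∎

For spheres this estimate is independent of the dimension. Let $X$ be uniform on $S^{d-1}$, with $d\ge3$, and let $0<r<1$. Apply the corollary in a uniformly random three-dimensional subspace and average. This gives

$$\Pr(|f(rX)|>m^C\varepsilon)\le m^C\Pr(|f(X)|>\varepsilon),$$

where $C$ depends only on $r$.

The theorem also applies to finite training sets. Suppose that $N$ independent inputs from $P$ have labels within $\varepsilon$ of a target $g\in\mathcal N_m$. Let $\hat f\in\mathcal N_m$ be *any* network that fits these labels within $\varepsilon$.

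The sets $\{|f|>2\varepsilon\}$, $f\in\mathcal N_{2m}$, have VC dimension $O(md\log(md))$ [2]. The standard bound for sets containing no sample point then gives $P(|\hat f-g|>2\varepsilon)\le m^C(\log N)/N$ with probability at least $1-1/N$. Hence, once $N/\log N$ exceeds a fixed power of $m$, we have $|\hat f-g|\le m^{C'}\varepsilon$ on $\Omega$, outside $2m$ slabs of width $m^{C'}(\log N)/N$.

## 3. Regularization from noise

Noise in the inputs restores uniqueness for affine models on flat data [11, 13]. For shallow networks it makes (C) unnecessary, and it controls the whole hull, including points far from the noisy data.

**Theorem 3.1.** *Let $\mathcal M\subset\frac12\mathbb B$ be compact and connected. Let $Z$ take values in $\mathcal M$, with $\Pr(|Z-x|\le r)\ge c_0r^n$ for all $x\in\mathcal M$ and $r\le1$. Let $P$ be the law of $Z+\sigma\xi$, where $0<\sigma\le1/2$ and the independent vector $\xi$ has a density bounded below on $\mathbb B$.*

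*There is $C$, depending only on $d,n,c_0$ and the law of $\xi$, with the following property. If $f\in\mathcal N_m$ and $\eta=P(|f|>\varepsilon)\le(\sigma/m)^C$, then*

$$|f(y)|\le\sigma^{-C}\,(m^2\log m)\,\varepsilon$$

*for every $y$ within $\sigma/8$ of $\operatorname{conv}\mathcal M$ and at distance at least $(m/\sigma)^C\eta$ from the hyperplanes of $f$.*

*Proof.* Take a maximal $\sigma/8$-separated set $x_1,\dots,x_r$ in $\mathcal M$, so that $r\le C\sigma^{-n}$. Let $P_k$ be uniform on $B(x_k,\sigma/2)$. Then $P'=r^{-1}\sum_kP_k\le C\sigma^{-n}P$, and it suffices to treat $P'$.

Use the arcs (7) in these balls, with each $\varphi_k$ the identity. Balls whose centers are within $\sigma/4$ overlap in a fixed proportion, and they form a connected graph. So A.1 and A.2 follow as before. The arcs are segments, so A.4 holds with $\nu=1$.

For A.3, let $u$ be small. A unit affine function that is at most $u$ in modulus somewhere on $\mathbb B$ has gradient bounded below. Hence $\{|\ell|\le u\}\cap\mathbb B$ lies in a slab of width $Cu$, and $\{|\ell|+|A|\le u\}\cap\mathbb B$ lies within $Cu$ of an affine subspace of codimension two.

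Project along this subspace. The endpoints become independent points with densities at most $C\sigma^{-2}$ in a disc of radius $\sigma/2$. Suppose the first is at distance $t$ from a given point. For the segment to pass within $Cu$ of that point, the second must lie in a sector of angle $Cu/t$. Since $\mathbb E(1/t)\le C/\sigma$, this has probability at most $Cu/\sigma$. Thus Assumptions 2.1 hold with $\alpha=\nu=1$ and $K=\sigma^{-C}$.

A halfspace containing $y$ comes within $\sigma/4$ of some $x_k$, so it has $P'$-mass at least $c/r$. The same lower bound holds for halfspaces that meet one of the balls $B(x_k,(3/4)^{1/d}\sigma/2)$. These balls carry mass at least $3/4$. Apply Theorem 2.7 with $\delta=c/r$. ∎

By Proposition 2.5, the exponent $2$ is optimal for bounded noise whenever the hull contains a point outside the support of $P$. The parabola of Section 2.1 shows that some power of $1/\sigma$ is needed. For Gaussian noise, a comparison of densities would cost a factor $\exp(c/\sigma^2)$ at a fixed distance from $\mathcal M$.

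## 4. Conclusions and future work

For shallow ReLU networks, well-posedness is governed by how the data manifold meets affine subspaces of codimension two. Under (C), accuracy on the manifold implies accuracy inside its convex hull, with a loss polynomial in the width, however the network was trained. On spheres in dimension $d\ge4$ and for noisy data, the optimal exponent is two.

Several quantitative questions remain open. The exponent in Theorem 2.8 depends on the manifold and is not explicit. We do not know whether the logarithm in Theorem 2.6 is needed, or whether the exponent two holds for $S^2$. For deeper networks no bound of this form can hold over all weights, so a positive result must use the training procedure or additional structure.

## Appendix A. Proof of the maximum principle on spheres

All constants in this appendix are absolute. Restricting to a four-dimensional linear subspace through the point of interest, we may take $d=4$. Assume that $|f|\le1$ on $S^3$. Neurons whose hyperplanes miss the open ball are affine on $\mathbb B$, and we move them into $A_0$.

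### Step 1: Moving each root to the equator

Replace each bias $b$ by $bx_0$. Then $f$ becomes a positively homogeneous function of $X=(x_0,x)$, with $|f|\le x_0$ on the cone $|x|=x_0$. Scale each neuron to the form

$$\ell=\cosh\tau\,(w\cdot x)-\sinh\tau\,x_0,\qquad|w|=1.$$

Put $e=\cosh\tau\,x_0-\sinh\tau\,(w\cdot x)$, so that

$$x_0=\cosh\tau\,e+\sinh\tau\,\ell.\tag{8}$$

Let $v_1,v_2,v_3$ be an orthonormal basis of $w^\perp$. In the coordinates $(e,v_1\cdot x,v_2\cdot x,v_3\cdot x,\ell)$, the cone again has its standard form. Let $|\cdot|_\ell$ be the norm on linear forms for which these five forms are orthonormal.

These norms define the Riemannian metric $d\tau^2+\cosh^2\tau\,|dw|^2$ on the quadric of scaled neurons. Its distance $D$ is invariant under $\ell\mapsto-\ell$, and $D(\ell,-\ell)\ge\pi$.

Along a unit-speed curve, transport the $v_k$ by $dv_k=-(v_k\cdot dw)w$. Each of the five forms then has a derivative of $|\cdot|_\ell$-norm at most $2$. By Gronwall's inequality, the norms at points within distance $1$ are uniformly equivalent. Comparing lengths of short curves gives

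$$\min\{1,D(\ell,\ell')\}\asymp\min\{1,|\ell-\ell'|_\ell\}.$$

Apply Lemma 2.1 to $\rho_{ij}=\min\{1,D(\ell_i,\ell_j),D(\ell_i,-\ell_j)\}$, with $\alpha=1$ and a small absolute $\Delta_0$. In each root $R$, orient $\ell_R$ so that its parameter $\tau$ is nonnegative. Orient the other neurons of $R$ to lie within $D$-distance $\Delta_0$ of it.

Fix $R$, and use the coordinates and norm attached to $\ell_R$. Then

$$|\ell_i-\ell_j|\le C_0\rho_{ij}\quad(i,j\in R),\qquad \operatorname{dist}(\ell_i,\mathbb R\ell_j)\ge c\rho_{ij}|\ell_i|\quad(j\in R,\ i\ne j).\tag{9}$$

To see the second inequality, suppose that $\mathbb R\ell_i$ makes a small angle $\beta$ with $\mathbb R\ell_j$. Radial projection onto the quadric is Lipschitz near $\ell_R$, so $\min_\pm|\ell_i\pm\ell_j|\le C\beta$ and $\rho_{ij}\le C\beta$. For other angles, use $\rho_{ij}\le1$.

Let $\tilde f$ be the restriction of $f/(2\cosh\tau)$ to $\{e=1\}$. By (8), it is a network bounded by $1$ on the unit sphere of the new coordinates. In Steps 2 and 3 we prove that, on the new unit ball,

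$$|\tilde f_R|\le T_R:=C\log m\,\Big(\sum_{S\subset R}E_S+m|R|\Big).\tag{10}$$

This implies the theorem. Suppose that $X$ lies in the solid cone and $f_R(X)\ne0$. Some neuron of $R$ is positive at $X$, so $\ell_R(X)\ge-e(X)/2$. By (8), $x_0\ge\frac12\cosh\tau\,e(X)$. Homogeneity and (10) then give $|f_R(X)|\le4T_Rx_0$.

Summing over the roots, we obtain $|f-A_0|\le Cm^2\log m$ on the original closed ball. This bounds $A_0$ on the sphere, and hence on the ball.

### Step 2: Measuring the kinks along a meridian

We drop the tilde. Now $\ell_R=x_4$, and every neuron of $R$ is within $C_0\Delta_0$ of $x_4$. Let

$$\gamma(s)=(\theta\cos s,\ \sin s),\qquad|s|\le1,$$

with $\theta$ uniform on $S^2$.

For $\ell$ near $x_4$, the derivative of $\ell\circ\gamma$ is comparable to $1$, and its unique zero $s(\ell)$ is smooth in $(\ell,\theta)$. The point $\gamma(s(\ell))$ has a bounded density on the two-sphere $\Sigma_\ell=S^3\cap\{\ell=0\}$. Since linear projections of the uniform law on a two-sphere are uniform, every $A\notin\mathbb R\ell$ satisfies

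$$\Pr\{|A(\gamma(s(\ell)))|\le u\operatorname{dist}(A,\mathbb R\ell)\}\le Cu.\tag{11}$$

Fix a cluster $S\subset R$ and write $\Delta=\Delta_S$. For $j\in S$, put

$$s_j=s(\ell_j),\qquad z_j=\gamma(s_j),\qquad u_{ij}=\frac{|\ell_i(z_j)|}{\rho_{ij}|\ell_i|}.$$

By (9) and (11), $\Pr(u_{ij}\le u)\le Cu$. Every zero of $\ell_i\circ\gamma$ is at distance at least $\rho_{ij}u_{ij}$ from $s_j$.

Let $r_j$ be the distance in $\Sigma_{\ell_j}$ from $z_j$ to the other hyperplanes, truncated at $1$. Each of them meets $\Sigma_{\ell_j}$ in at most a circle, so $\Pr(r_j\le u)\le Cmu$.

Let $s_*=s(\ell_S)$. By Lemma 2.3 and (11), we can fix $\theta$ such that $|B_S(\gamma(s_*))|\ge c|B_S|$ and

$$W:=1+\sum_{j\in S,\,i\notin S}\frac{\Delta}{\rho_{ij}u_{ij}}+\sum_{j\in S}\frac{\Delta}{r_j}\le C\log m\,(E_S+m|S|\Delta).\tag{12}$$

Let $I$ be an interval of length $C\Delta$, centered at $s_*$, whose middle half contains all the $s_j$. Divide it into gaps as in the proof of Theorem 2.7, and put $h=f\circ\gamma$. On a gap $J$, the function $h=F_J\circ\gamma$ is a trigonometric polynomial of degree one, bounded by $1$. Hence

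$$|h'|\le C/|J|,\qquad|h''|\le C/|J|^2\quad\text{on }J.\tag{13}$$

There is a second bound when $J$ has an endpoint $s_j$ with $j\in S$. Write $F_J=\lambda\ell_j+B$ with $B\perp\ell_j$. On the cap of radius $r_j$ about $z_j$ in $\Sigma_{\ell_j}$, no other neuron changes sign, so $B=f$ there. The convex hull of this cap contains a three-dimensional ball of radius $cr_j^2$. Therefore $|B|\le C/r_j^2$.

Since $|B(z_j)|\le1$, evaluation at the other endpoint of $J$ gives $c|\lambda||J|\le2+|B||J|$. So $|h''|\le|F_J|\le C(|J|^{-1}+r_j^{-2})$. Combining this with (13), we obtain

$$\int_J|h''|\le C\min\Big\{\frac1{|J|},\ 1+\frac{|J|}{r_j^2}\Big\}\le\frac C{r_j}.\tag{14}$$

Let $\psi(s)$ be either $s-s_*$ or the constant $\Delta$, and define

$$\Psi(\ell)=(\ell\circ\gamma)'(s(\ell))\ \psi(s(\ell)).$$

The jump of $h'$ at $s_j$ is $a_j(\ell_j\circ\gamma)'(s_j)$. If $[a,b]$ is spanned by a maximal run of consecutive $S$-zeros, integration by parts gives

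$$\sum_{j\in S:\ s_j\in[a,b]}a_j\Psi(\ell_j)=\big[h'\psi-h\psi'\big]_{a-}^{b+}-\sum_{J\subset[a,b]}\int_Jh''\psi.$$

By (13), each boundary term is at most $C\Delta/|J|$, where $J$ is the adjacent outer gap. That gap either reaches an endpoint of $I$ and has length at least $c\Delta$, or has length at least $\rho_{ij}u_{ij}$ for some $i\notin S$. Each $s_j$ bounds two gaps. Summing over the runs and using (14), we find

$$\Big|\sum_{j\in S}a_j\Psi(\ell_j)\Big|\le CW.\tag{15}$$

### Step 3: Linearization

On a fixed ball about $x_4$, the function $\Psi$ is homogeneous of degree one and has bounded first and second derivatives. Euler's identity gives $\Psi(\ell)=d\Psi_\ell[\ell]$. Telescoping from each singleton up to $S$,

$$\sum_{j\in S}a_j\Psi(\ell_j)=d\Psi_{\ell_S}[A_S]+\sum_{V\subsetneq S}\big(d\Psi_{\ell_V}-d\Psi_{\ell_{V^+}}\big)[A_V],$$

where $V$ runs over clusters.

We have $|\ell_V-\ell_{V^+}|\le C\Delta_V$, so the difference of differentials has norm at most $C\Delta_V$. Its value on $\ell_V$ is

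$$\Psi(\ell_V)-\Psi(\ell_{V^+})-d\Psi_{\ell_{V^+}}[\ell_V-\ell_{V^+}]=O(\Delta_V^2).$$

The term indexed by $V$ is therefore at most $C\Delta_V\Gamma_V$ in modulus.

For $\psi=s-s_*$, the main term $d\Psi_{\ell_S}[A_S]$ equals $-B_S(\gamma(s_*))$. For $\psi=\Delta$, it equals $\Delta\lambda_S(\ell_S\circ\gamma)'(s_*)+O(|B_S|)$. By (12), (15) and the choice of $\theta$,

$$\Gamma_S\le C\log m\,(E_S+m|S|\Delta_S)+C\sum_{V\subsetneq S}\Delta_V\Gamma_V,$$

where $C$ does not depend on $\Delta_0$.

Now sum over $S\subset R$. A cluster $V$ of scale $2^{-k}\Delta_0$ has at most $k$ ancestors, and $k\Delta_V\le\Delta_0$. For small $\Delta_0$, the last term is therefore absorbed into the left side. Also $\sum_{S\subset R}|S|\Delta_S\le2|R|$. Hence

$$\sum_{S\subset R}\Gamma_S\le C\log m\,\Big(\sum_{S\subset R}E_S+m|R|\Big).$$

Lemma 2.2 with $\Delta_*=0$ gives (10). ∎

## Appendix B. Random arcs on analytic manifolds

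We verify A.3 and A.4 for the arcs (7). It suffices to consider one chart $\varphi:U\to\mathcal M$.

**Verification of A.3.** We use three standard properties of globally subanalytic sets [8]:

- They are closed under Boolean operations and projections.
- In a family of subsets of $\mathbb R$, the number of components is uniformly bounded.
- A globally subanalytic function that tends to $0$ as $u\downarrow0$ is $O(u^\alpha)$ for some $\alpha>0$.

Let $\lambda=(\ell,A)$ range over the compact set of orthonormal pairs, and let $0\le u\le1$. Let $Z(\lambda,u)$ be either of the families

$$\{a\in U:|\ell(\varphi(a))|\le u\},\qquad \Big\{(a,b)\in U^2:\min_{z\in[a,b]}\big(|\ell(\varphi(z))|+|A(\varphi(z))|\big)\le u\Big\}.$$

We may take $U$ to be a ball or an intersection of two balls, so both families are compact and subanalytic.

Each $Z(\lambda,0)$ has empty interior. For the first family, this holds because no open piece of $\mathcal M$ lies in a hyperplane. For the second, (C) shows that the common zero set of $\ell\circ\varphi$ and $A\circ\varphi$ has dimension at most $n-2$. The pairs whose segment meets it form a set of dimension at most $(n-2)+(n-1)+2=2n-1$.

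Let $r(u)$ be the supremum, over $\lambda$, of the half-side of an axis-parallel cube contained in $Z(\lambda,u)$. By compactness, $r(u)\to0$ as $u\to0$. Hence $r(u)\le Cu^\alpha$ for some $\alpha\in(0,1]$.

For $t>r(u)$, put $Z_0=Z(\lambda,u)$ and

$$Z_k=\{z:z+[-t,t]e_k\subset Z_{k-1}\},$$

where the $e_k$ are the coordinate vectors. A line in direction $e_k$ meets $Z_{k-1}$ in boundedly many intervals, so $\operatorname{vol}(Z_{k-1}\setminus Z_k)\le Ct$. After all coordinates have been used, the remaining set is empty. Thus $\operatorname{vol}Z(\lambda,u)\le Cu^\alpha$, which is A.3.

**Verification of A.4.** If $U$ is small, the functions

$$h(z)=A\big(\varphi(a+z(b-a))\big)$$

are holomorphic for $|z|<10$. They depend analytically on the parameters $(A,a,b)$, which range over a compact set once we normalize $|A|=1$.

The Bernstein inequality for analytic families [10, 18] states that, in such a family, the maxima over two fixed concentric discs compactly contained in the domain are uniformly comparable. In particular,

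$$\max_{|z|\le8}|h|\le C\max_{|z|\le1}|h|.$$

Suppose that $h\not\equiv0$. By Jensen's formula, $h$ has at most $\nu$ zeros in $|z|\le4$, for a fixed $\nu\ge1$. Write $h=\Pi G$, where $\Pi$ is the monic polynomial with these zeros. Then $G$ satisfies the same doubling inequality with a different constant, and it has no zeros in $|z|\le4$.

Harnack's inequality and Cauchy's estimate give $|G|\asymp|G(0)|$ and $|G'|\le C|G(0)|$ on $[0,1]$. Property A.4 now follows from the classical Remez and Markov inequalities, applied to the real and imaginary parts of $\Pi$. ∎
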